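\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\ee{\mathbf{e}}
\def\A{\mathbf{A}}
\def\p{\mathsf{p}}
\def\m{\mathsf{m}}
\def\n{\mathsf{n}}

\begin{document}

\begin{frontmatter}
\title{The null distribution of Roy's largest root in time polylogarithmic in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two independent real Wishart matrices of dimension $s$, with a common covariance and $N$ degrees of freedom in total. Chiani expressed the distribution function of Roy's largest root as a Pfaffian of order $s$ or $s+1$. We show that it is given, within any prescribed $\varepsilon$, by an explicit Pfaffian of order $O(\log^2(N/\varepsilon))$, and that this Pfaffian, elements included, can be evaluated in $(\log(N/\varepsilon))^{O(1)}$ bit operations. The bounds are uniform in the dimension and the degrees of freedom. The cost is thus polynomial in the number of digits of the parameters, rather than in the parameters. The same holds for the joint distribution of any fixed number of ordered roots, anywhere in the spectrum.
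\end{abstract}

\begin{keyword}
Roy's test \sep MANOVA \sep Jacobi ensemble \sep largest eigenvalue \sep Pfaffian \sep rational approximation \sep bit complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\mathbf X$ and $\mathbf Y$ be independent real matrices of sizes $\p\times\m$ and $\p\times\n$, with $\m,\n\ge\p$, whose columns are independent centred Gaussian vectors with the same nonsingular covariance. The eigenvalues $\Theta_1>\dots>\Theta_s$ of $(\mathbf{XX}^T+\mathbf{YY}^T)^{-1}\mathbf{YY}^T$ lie in $(0,1)$ and have a density proportional to \cite{Mui}
\begin{equation}\label{eq:dens}
\prod_{i=1}^s\theta_i^m(1-\theta_i)^n\prod_{i<j}(\theta_i-\theta_j),
\qquad s=\p,\quad m=\frac{\n-\p-1}2,\quad n=\frac{\m-\p-1}2 .
\end{equation}
Roy's test in multivariate analysis of variance (MANOVA) rejects for large $\Theta_1$, so its calibration requires $F(x)=\Pr\{\Theta_1\le x\}$.

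Following earlier Pfaffian evaluations \cite{GR,BP}, Chiani \cite[Theorem 1]{Chi16} wrote $F(x)$ as a Pfaffian of order $s$ or $s+1$ whose elements follow recursively from incomplete beta functions. He later extended this to the probability that all roots lie in an interval \cite{Chi17}. The matrix has about $s^2$ elements, and elimination takes $O(s^3)$ operations; its loss of accuracy in high dimension is studied in \cite{Ang}. Forrester and Kumar \cite{FK} compute the law of every ordered root, when $m$ or $n$ is an integer, by a recursion in the dimension. For complex matrices there are discrete Painlev\'e recurrences \cite{FW}. All these methods take at least $s$ steps. The Tracy--Widom approximation \cite{Joh} is immediate, but its error is fixed by the parameters. Closest in aim to this paper are the quadrature of Fredholm determinants \cite{Bor} and, for unitary ensembles, the numerical Riemann--Hilbert method \cite{OT}. Both work well in large dimension, but we know of no bound on their cost for \eqref{eq:dens} that is uniform in the parameters and the accuracy.

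Here we prove that $F(x)$ can be computed to any accuracy in time polynomial in the \emph{number of digits} of $\p,\m,\n,x$ and of the answer. For a given accuracy this is an exponential reduction with respect to the exact methods above, and no asymptotic regime is assumed. Theorem~\ref{th:main} replaces the matrix of \cite{Chi16} by one of order $O(\log^2((\m+\n)/\varepsilon))$. Theorem~\ref{th:joint} extends the time bound to the joint law of any fixed number of ordered roots.

The idea is to replace the indicator of $[0,x]$ by a rational function of low degree, of the kind introduced by Newman \cite{New} and Stenger \cite{Ste}. This turns $F(x)$ into an average of ratios of characteristic polynomials. Borodin and Strahov \cite{BS} showed that such averages are Pfaffians whose order is the number of polynomials. Using the operator of \cite{AFNM}, we derive a form of their identity that holds for both parities of $s$ and involves only four Jacobi polynomials. Its elements are highly oscillatory integrals, which we then show how to evaluate in polylogarithmic time.

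These are complexity results for the absolute error. We have not optimized the constants or implemented the method, and in moderate dimension the algorithm of \cite{Chi16} remains preferable.

Throughout, $N=\m+\n$, $\alpha=2m+1$ and $\beta=2n+1$. Thus $\alpha,\beta$ are nonnegative integers and $N=2s+\alpha+\beta$. We write $\nu(x)$ for the number of roots larger than $x$, $\Pf$ for the Pfaffian, and $\ii=\sqrt{-1}$.

\section{The largest root from a Pfaffian of polylogarithmic order}\label{sec:main}

Put $\sigma(t)=t(1-t)$, $w(t)=t^m(1-t)^n$ and $W=\sigma w^2=t^\alpha(1-t)^\beta$. Define the bilinear forms and the operator
\begin{gather*}
(f,g)=\int_0^1fg\,W\,dt,\qquad
\langle f,g\rangle=\int_0^1\!\!\int_0^1\sgn(t'-t)f(t)g(t')w(t)w(t')\,dt\,dt',\\
Df=(\sigma wf)'/w=\sigma f'+\big(m+1-(m+n+2)t\big)f .
\end{gather*}
Let $p_k$ be the Jacobi polynomials orthonormal for $(\cdot,\cdot)$, with positive leading coefficients, and let $p_{-1}=0$. They satisfy $tp_k=c_{k+1}p_{k+1}+d_kp_k+c_kp_{k-1}$, with explicit rational $d_k\in(0,1)$, $c_0=0$ and \cite[Ch.~IV]{Sze}
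\begin{equation}\label{eq:ck}
c_k^2=\frac{k(k+\alpha)(k+\beta)(k+\alpha+\beta)}{(2k+\alpha+\beta)^2\,\big((2k+\alpha+\beta)^2-1\big)},\qquad k\ge1 .
\end{equation}
For odd $s$ we adjoin to the functions a formal vector $\ee$, with $\langle f,\ee\rangle=-\langle\ee,f\rangle=\int_0^1fw\,dt$ and $\langle\ee,\ee\rangle=(f,\ee)=0$. Its value at every point is taken to be $0$. Set
\[
(h_1,h_2)=\begin{cases}(p_{s-2},p_{s-1}),&s\text{ even},\\(p_{s-1},\ee),&s\text{ odd},\end{cases}
\qquad\gamma=\langle h_1,h_2\rangle .
\]
We shall see that $\gamma\neq0$. For nonreal $z$ let $S_k(z)=\int_0^1p_sp_kW\,(t-z)^{-1}dt$, and
\begin{align}
K_z(t)&=\frac{c_s}{t-z}\Big(\frac{S_{s-1}(z)}{S_s(z)}\,p_s(t)-p_{s-1}(t)\Big),\label{eq:K}\\
f_z(t)&=\frac{\big(1-c_sS_{s-1}(z)\big)p_s(t)+c_sS_s(z)\,p_{s-1}(t)}{t-z},\label{eq:f}\\
g_z&=f_z-\gamma^{-1}\big(\langle f_z,h_2\rangle h_1-\langle f_z,h_1\rangle h_2\big).\label{eq:g}
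\end{align}
To a rational function $R(t)=c\prod_{i=1}^d(t-a_i)/(t-b_i)$, whose $2d$ zeros and poles are distinct and nonreal, we associate the skew-symmetric matrix of order $2d$
\begin{equation}\label{eq:A}
\A[R]=\begin{pmatrix}
\langle g_{b_i},g_{b_j}\rangle & g_{b_i}(a_j)/p_s(a_j)\\[2pt]
-g_{b_j}(a_i)/p_s(a_i) & \tfrac12(DK_{a_i},K_{a_j})
\end{pmatrix}_{i,j=1}^d
\end{equation}
and the numbers
\begin{equation}\label{eq:ZD}
Z[R]=c^s\prod_{i=1}^d\frac{p_s(a_i)}{p_s(b_i)}=\prod_{\xi:\,p_s(\xi)=0}R(\xi),\qquad
\Delta[R]=\frac{\prod_{i,j}(a_i-b_j)}{\prod_{i<j}(a_i-a_j)(b_i-b_j)} .
\end{equation}
Finally, for an integer $\ell\ge4$ and a complex $\lambda$ with $0<|\lambda|\le\ell$, let $\omega=\lambda/(4\pi\ell)$, $\eta_j=e^{j/\ell}$ and
\begin{equation}\label{eq:R}
R_{x,\lambda}(t)=e^{\lambda/2}\prod_{j=-2\ell^2}^{\ell^2}
\frac{(t-x)^2+2(t-x)\eta_j\sin\omega+\eta_j^2}{(t-x)^2-2(t-x)\eta_j\sin\omega+\eta_j^2}.
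\end{equation}
Its zeros are $x\pm\ii\eta_je^{\pm\ii\omega}$, and the corresponding poles are $x\pm\ii\eta_je^{\mp\ii\omega}$.

\begin{theorem}\label{th:main}
Let $0<x<1$, $0<\varepsilon<1$, $\ell=\lceil2\log(7N^2/\varepsilon)\rceil$ and $R=R_{x,-\ell}$. Then $\A[R]$ has order $12\ell^2+4$, and
\begin{equation}\label{eq:main}
\big|F(x)-Z[R]\,\Delta[R]\Pf\A[R]\big|\le\varepsilon .
\end{equation}
Moreover, let $x$ be rational, and let $\Lambda$ be the total bit length of $\p,\m,\n,x$ plus $\lceil\log_2(1/\varepsilon)\rceil$. A deterministic algorithm computes $F(x)$ within $\varepsilon$ in $\Lambda^{O(1)}$ bit operations, with absolute implied constants.
\end{theorem}

The proof of \eqref{eq:main} rests on three lemmas. The first is our form of the identity of \cite{BS}.

\begin{lemma}\label{le:pf}
For every $R$ as in \eqref{eq:A}, $\ \E\prod_{k=1}^sR(\Theta_k)=Z[R]\,\Delta[R]\Pf\A[R]$.
\end{lemma}

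\begin{proof}
We may take $c=1$. Let $U$ be the span of $1,t,\dots,t^{s-1},[\ee]$, where the bracket means that $\ee$ is present only for odd $s$. De Bruijn's identity \cite{Bru} states that the integral of $\det[u_i(t_j)]\prod_jw(t_j)$ over $0<t_1<\dots<t_s<1$ is the Pfaffian of the $\langle\cdot,\cdot\rangle$-Gram matrix of $u_1,\dots,u_s,[\ee]$. Hence
\begin{equation}\label{eq:ratio}
\E\prod_kR(\Theta_k)=\Pf\mathbf G_R/\Pf\mathbf G_1,
\end{equation}
where $\mathbf G_R$ is the Gram matrix of $R,Rt,\dots,Rt^{s-1},[\ee]$. Since $\Pf\mathbf G_1>0$, the skew form is nondegenerate on $U$.

\emph{Step 1: the space $U$.} As $\sigma w$ vanishes at $0$ and $1$, for polynomial $f$ we have
\begin{equation}\label{eq:D}
\langle Df,g\rangle=2(f,g),
\end{equation}
also for $g=\ee$. For the same reason $D$ is skew-symmetric on polynomials with respect to $(\cdot,\cdot)$. It raises degrees by one, and comparison of leading coefficients gives
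\begin{equation}\label{eq:Dp}
Dp_k=\kappa_kp_{k-1}-\kappa_{k+1}p_{k+1},\qquad\kappa_k=\tfrac12(2k+\alpha+\beta)c_k .
\end{equation}
Let $s_0=2\lfloor(s-1)/2\rfloor$ and $U'=\operatorname{span}\{Dp_k:0\le k<s_0\}\subset U$. The Gram matrix of these vectors is tridiagonal, with Pfaffian $\prod_{i=1}^{s_0/2}2\kappa_{2i-1}\ne0$. By \eqref{eq:D}, $h_1$ and $h_2$ are skew-orthogonal to $U'$. Counting dimensions, $U=U'\oplus\operatorname{span}\{h_1,h_2\}$, and so $\gamma\ne0$.

\emph{Step 2: the functions \eqref{eq:K}--\eqref{eq:g}.} Let
\[
K(t,t')=\sum_{k<s}p_k(t)p_k(t')=c_s\frac{p_s(t)p_{s-1}(t')-p_{s-1}(t)p_s(t')}{t-t'} .
\]
By orthogonality, $S_k(z)=p_k(z)\int p_sW(t-z)^{-1}dt$ for $k\le s$. Also
\begin{equation}\label{eq:Slow}
|S_s(z)|\ge|\operatorname{Im}S_s(z)|\ge|\operatorname{Im}z|/(1+|z|)^2 .
\end{equation}
Thus $S_{s-1}/S_s=p_{s-1}/p_s$ and $K_z=K(\cdot,z)/p_s(z)$. With \eqref{eq:D} this gives
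\begin{equation}\label{eq:repr}
u(z)/p_s(z)=(K_z,u)=\langle\tfrac12DK_z,u\rangle,\qquad u\in U .
\end{equation}
Writing $(t-z)/(t'-z)=1+(t-t')/(t'-z)$, we find
\[
(t-z)\int_0^1K(t,t')\frac{p_s(t')}{t'-z}W(t')\,dt'=c_s\big(S_{s-1}(z)p_s(t)-S_s(z)p_{s-1}(t)\big).
\]
So $f_z$ is $p_s(t)/(t-z)$ minus its $(\cdot,\cdot)$-projection on the polynomials of degree less than $s$. By \eqref{eq:D} it is skew-orthogonal to $U'$. It follows from \eqref{eq:g} that
\begin{equation}\label{eq:gprop}
\langle g_z,U\rangle=0,\qquad g_z-p_s(z)/(t-z)\in U .
\end{equation}

\emph{Step 3: one Pfaffian in two bases.} On $V=U\oplus\operatorname{span}\{(t-b_j)^{-1}\}$ consider the functionals $\mathcal L_ju=u(a_j)/p_s(a_j)$. For a basis $(u_i)$ of $V$ put
\[
\mathcal P=\Pf\begin{pmatrix}\langle u_i,u_j\rangle&\mathcal L_ju_i\\-\mathcal L_iu_j&0\end{pmatrix}.
\]
We use the two bases
\[
\Big(R,\dots,Rt^{s-1},[\ee],\tfrac{p_s(b_1)}{t-b_1},\dots,\tfrac{p_s(b_d)}{t-b_d}\Big),\qquad
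\big(1,\dots,t^{s-1},[\ee],g_{b_1},\dots,g_{b_d}\big).
\]
The polynomial part of $Rt^k$ is monic of degree $k$. Together with \eqref{eq:gprop}, this shows that the change of basis has determinant one, so both bases give the same $\mathcal P$.

In the first basis the functionals vanish on all but the last $d$ vectors. By Cauchy's determinant formula,
\[
\mathcal P=\Pf\mathbf G_R\cdot(-1)^{d(d-1)/2}\det\Big[\frac{p_s(b_j)}{p_s(a_i)(a_i-b_j)}\Big]=\frac{\Pf\mathbf G_R}{Z[R]\,\Delta[R]} .
\]
In the second basis we take the Schur complement of $\mathbf G_1$. By \eqref{eq:gprop} only the zero block changes. By \eqref{eq:repr} it becomes $-\langle v_i,v_j\rangle$, where $v_i$ is the skew-orthogonal projection of $\frac12DK_{a_i}$ on $U$. The polynomials $DK_{a_i}$ have degree at most $s$, so their components skew-orthogonal to $U$ are all multiples of one vector and have zero skew products. Therefore
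\[
-\langle v_i,v_j\rangle=-\tfrac14\langle DK_{a_i},DK_{a_j}\rangle=\tfrac12(DK_{a_i},K_{a_j}),
\]
and $\mathcal P=\Pf\mathbf G_1\cdot\Pf\A[R]$. Now apply \eqref{eq:ratio}.
\end{proof}

\begin{lemma}\label{le:rat}
For real $t$ with $e^{-\ell}\le|t-x|\le1$, and a suitable value of the logarithm,
\begin{equation}\label{eq:rat}
\big|\log R_{x,\lambda}(t)-\lambda\mathbf 1\{t>x\}\big|\le3|\lambda|e^{-\ell}.
\end{equation}
On the whole real line, $|R_{x,\lambda}|=1$ if $\lambda$ is imaginary, $R_{x,\lambda}>0$ if $\lambda$ is real, and $R_{x,\lambda}\le\exp(|\lambda|e^{-\ell})$ if $\lambda<0$.
\end{lemma}

\begin{proof}
Let $G(v)=2\operatorname{artanh}(\sin\omega\,\sech v)$. For $t\neq x$,
\[
\log R_{x,\lambda}(t)=\frac\lambda2+\sgn(t-x)\sum_{j=-2\ell^2}^{\ell^2}G\big(j/\ell-\log|t-x|\big).
\]
The substitution $u=\sinh v$ gives $\partial_\omega\int_{\mathbb R}G=\int_{\mathbb R}2\cos\omega\,(u^2+\cos^2\omega)^{-1}du=2\pi$. Hence $\ell\int G=\lambda/2$.

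We have $|\sin\omega|\le|\lambda|/(2\pi\ell)$, and $|\sech v|\le2\sech(\operatorname{Re}v)$ for $|\operatorname{Im}v|\le\pi/3$. Also $|2\operatorname{artanh}z|\le3|z|$ for $|z|\le1/2$. So $G$ is analytic in this strip with $|G(v)|\le(|\lambda|/\ell)\sech(\operatorname{Re}v)$, and $|G(v)|\le(|\lambda|/\ell)e^{-|v|}$ for real $v$.

If a function is analytic and decays uniformly in $|\operatorname{Im}v|<a$, with $L^1$ norm at most $M$ on horizontal lines, then the trapezoidal rule with step $1/\ell$ has error at most $2M/(e^{2\pi a\ell}-1)$ \cite[Theorem 5.1]{TW}. The sum over all $j\in\mathbb Z$ therefore differs from $\lambda/2$ by at most $2\pi|\lambda|/(e^{2\pi^2\ell/3}-1)\le|\lambda|e^{-\ell}$. For $e^{-\ell}\le|t-x|\le1$, each of the two omitted tails is at most $|\lambda|e^{-\ell}$. This proves \eqref{eq:rat}.

For imaginary $\lambda$ all terms are imaginary. For real $\lambda$ they are real and of one sign, so the truncated sum is no larger in modulus than the full sum. This gives the remaining claims.
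\end{proof}

\begin{lemma}\label{le:near}
The probability that some root lies within $\delta$ of $x$ is at most $\frac52N^2\sqrt\delta$.
\end{lemma}

\begin{proof}
Label the roots at random and write the first as $\sin^2\phi$, $0\le\phi\le\pi/2$. Given the others, $\phi$ has density proportional to $|T|$, where
\[
T(\phi)=\sin^\alpha\phi\,\cos^\beta\phi\prod_{j\ge2}(\sin^2\phi-\theta_j)
\]
is a trigonometric polynomial of degree at most $N$. The maximum of $|T|$ over $\mathbb R$ is attained in $[0,\pi/2]$, and $|T'|\le N\max|T|$ by Bernstein's inequality. Hence $\int_0^{\pi/2}|T|\ge\max|T|/(2N)$, and the density is at most $2N$. Since $|\sin^2\phi-\sin^2\phi'|\ge\sin^2(\phi-\phi')$ on $[0,\pi/2]$, the set where $|\sin^2\phi-x|\le\delta$ has length at most $\frac\pi2\sqrt{2\delta}$. Sum over the $s\le N/2$ roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Pi=\prod_kR(\Theta_k)$. Our choice of $\ell$ gives $3s\ell e^{-\ell}\le\frac32Ne^{-\ell/2}<\frac18$. By Lemma~\ref{le:rat}, both $\Pi$ and $Z[R]$ lie in $(0,2)$. If no root is within $e^{-\ell}$ of $x$, then $|\log\Pi+\ell\nu(x)|\le\frac32Ne^{-\ell/2}$, and so
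\[
\big|\Pi-\mathbf 1\{\nu(x)=0\}\big|\le3Ne^{-\ell/2}.
\]
Lemma~\ref{le:near} now yields $|\E\Pi-F(x)|\le(3N+5N^2)e^{-\ell/2}\le\varepsilon$. By Lemma~\ref{le:pf} this is \eqref{eq:main}.

Proposition~\ref{pr:comp} below shows that $|\Delta[R]\Pf\A[R]|\le2^{\Lambda^{O(1)}}$. It also shows that $\Delta[R]\Pf\A[R]$ and $\log Z[R]$ can be found to $\Lambda^{O(1)}$ binary places in time $\Lambda^{O(1)}$. As $Z[R]<2$, this determines the product in \eqref{eq:main} within $\varepsilon/2$. Applying \eqref{eq:main} with $\varepsilon/2$ completes the proof.
\end{proof}

The procedure is summarized in Algorithm~\ref{alg}. By Lemma~\ref{le:near}, $|F(x)-F(x')|\le\frac52N^2|x-x'|^{1/2}$. Hence $O(\log(N/\varepsilon))$ bisection steps give a critical value for Roy's test whose size is within $\varepsilon$ of the nominal one, again in polylogarithmic time.

\begin{algorithm}[ht]
\caption{$F(x)$ within $\varepsilon$, from $\p,\m,\n,x,\varepsilon$}\label{alg}
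\begin{algorithmic}[1]
\STATE Set $\ell=\lceil2\log(14N^2/\varepsilon)\rceil$ and list the zeros and poles of $R=R_{x,-\ell}$.
\STATE Build piecewise representations of $W^{1/2}p_k$ for $s-2\le k\le s+1$ (Lemma~\ref{le:jac}).
\STATE Integrate them to obtain the elements of $\A[R]$ and $\log Z[R]$ (Proposition~\ref{pr:comp}).
\RETURN $Z[R]\,\Delta[R]\Pf\A[R]$.
\end{algorithmic}
\end{algorithm}

\section{Evaluation of the matrix elements}\label{sec:comp}

The integrands in \eqref{eq:A} oscillate about $s$ times, so ordinary quadrature is too slow. We represent them by amplitudes and phases, in the spirit of Levin's method \cite{Lev} and of phase function methods for Jacobi polynomials \cite{BY}. We use freely that the following can be computed in time polynomial in the length of the data and of the answer: elementary functions and $\log k!$ \cite{BZ}, roots of polynomials \cite{Pan}, and Pfaffians of rational matrices (by elimination).

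A quantity depending on the input is \emph{moderate} if its modulus is at most $2^{\Lambda^{O(1)}}$. It is \emph{computable} if, for each $L\ge\Lambda$, it can be found within $2^{-L}$ in time $L^{O(1)}$. A \emph{wave} is a function $Pe^{\ii\varphi}$ with $P\in\mathbb Q(\ii)[t]$ and $\varphi\in\mathbb Q[t]$. A function $f$ on $[0,1]$ is \emph{tame} if $\sup|f|$ is moderate and, for each $L\ge\Lambda$, one can find in time $L^{O(1)}$:
\begin{itemize}
\item nonoverlapping rational intervals that cover $[0,1]$ up to measure $2^{-L}$;
\item on each interval, a sum of waves uniformly within $2^{-L}$ of $f$.
\end{itemize}

\emph{Panels.} Let $g\ne0$ be a given rational function over $\mathbb Q$. List its zeros and poles with multiplicity, together with any further points to be avoided, and let $k$ be the length of the list. Starting from a rational subinterval of $[0,1]$, bisect every interval $[t_0-\delta,t_0+\delta]$ whose centre is within $100k\delta$ of a listed point. Approximations of the points suffice for this test. Only $O(k^2)$ intervals are bisected at each depth. We stop at depth $L+O(\log(k+1))$ and discard the unfinished intervals, whose total length is at most $2^{-L}$. The polynomially many remaining intervals are the \emph{panels for $g$}.

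On a panel we use the variable $v=(t-t_0)/\delta$, and write $\|\cdot\|_\rho$ for the supremum on the complex disc $|v|\le\rho$. By construction,
\begin{equation}\label{eq:panel}
\|g/g(t_0)-1\|_4\le1/10 .
\end{equation}
An analytic function with $\|f\|_2\le2^{L^{O(1)}}$ is within $2^{-L}$, on the panel, of its Taylor polynomial of degree $L^{O(1)}$. For example, $(t-z)^{-1}$ is tame if $z$ is computable and both $z$ and $1/\operatorname{Im}z$ are moderate. Below, $L'=L^{O(1)}$ denotes a sufficiently large working precision.

\begin{lemma}\label{le:tame}
The sum and the product of two tame functions are tame. If $f$ is tame, then $\int_0^tf$ and $\int_0^tf\sigma^{-1/2}$ are tame, and their values at $t=1$ are computable.
\end{lemma}

\begin{proof}
For sums and products, intersect the intervals. For the integrals, an uncovered set of measure $2^{-L}$ contributes $O(2^{-L/2}\sup|f|)$, and $\sigma^{-1/2}$ can be replaced by Taylor polynomials on the panels for $\sigma$. It is therefore enough to approximate a primitive of a single wave $Pe^{\ii\varphi}$, with $\varphi$ nonconstant.

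Take panels for $\varphi'$ that omit measure at most $2^{-L'}$. On one of them, in the variable $v$, let $\Omega=|\varphi'(0)|$. Then $\Omega/2\le|\varphi'|\le2\Omega$ for $|v|\le4$. If $\Omega\le8L'$, then $\|e^{\ii\varphi}\|_4\le e^{64L'}$, and we integrate a Taylor polynomial.

Otherwise put $P_0=P/(\ii\varphi')$ and $P_{j+1}=-P_j'/(\ii\varphi')$, so that
\[
\Big(e^{\ii\varphi}\sum_{j<L'}P_j\Big)'=e^{\ii\varphi}\big(P-\ii\varphi'P_{L'}\big).
\]
Cauchy's estimate gives inductively $\|P_j\|_{4-j/L'}\le2\cdot4^{-j}\|P\|_4/\Omega$. The remainder is thus at most $4^{1-L'}\|P\|_4$, where $\|P\|_4\le2^{L^{O(1)}}$ independently of $L'$. Each $P_j$ is a polynomial divided by $(\varphi')^{2j+1}$, and is obtained exactly in polynomial time. Replacing $\sum P_j$ by a Taylor polynomial gives a wave. The constants of integration are found by adding the increments over the preceding panels.
\end{proof}

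Put $y_k=W^{1/2}p_k$ and $M=2k+\alpha+\beta$, where $0\le k\le s+2$. The next proof uses a circular contour, as Haagerup and Schlichtkrull \cite{HS} did to bound Jacobi polynomials.

\begin{lemma}\label{le:point}
We have $|y_k|\le M+1$ on $[0,1]$. For rational $t\in(0,1)$, regarded as part of the input, $y_k(t)$ is computable.
\end{lemma}

\begin{proof}
For $k=0$ use $y_0^2=(M+1)\binom M\alpha t^\alpha(1-t)^\beta$. Let $k\ge1$. By Rodrigues' formula and the known norm \cite[(4.3.1), (4.3.3)]{Sze}, $Wp_k$ is $(-1)^kC$ times the coefficient of $z^k$ in $(t+z)^{k+\alpha}(1-t-z)^{k+\beta}$, where $C^2=(M+1)\binom M{k+\alpha}/\binom Mk$. Substituting $z=\sigma^{1/2}\zeta$, we get
\[
y_k(t)=\int_0^1H(u)\,du,\qquad H=(-1)^kC\,X^{k+\alpha}Y^{k+\beta}\zeta^{-k},\qquad\zeta=\rho e^{2\pi\ii u},
\]
with $X=\sqrt t+\zeta\sqrt{1-t}$ and $Y=\sqrt{1-t}-\zeta\sqrt t$. Choose $\rho^2=k/(M-k)$. We have $|X|^2+|Y|^2=1+\rho^2$, and $k$ is a mode of the binomial law with parameters $M$ and $k/M$. Hence
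\[
\binom M{k+\alpha}|X|^{2(k+\alpha)}|Y|^{2(k+\beta)}\le(1+\rho^2)^M\le(M+1)\binom Mk\rho^{2k}.
\]
This gives $|H|\le M+1$.

By Lemma~\ref{le:tame} it remains to show that $H$ is tame. Take panels for $u(2u-1)(u-1)$. On the disc $|v|\le4$ we have $|\sin\arg\zeta|\ge\delta$, so $|\zeta\,\partial_\zeta X/X|$ and $|\zeta\,\partial_\zeta Y/Y|$ are at most $1/\delta$. Thus $\log H$ is analytic there and varies by $O(M)$. Its Taylor coefficients are computed from those of $\log X$ and $\log Y$, and from $\log C$ and $\log\rho$. On the panel we obtain
\[
H=3(M+1)\,e^{\Phi+\ii\varphi}\big(1+O(2^{-L'})\big),\qquad\Phi,\varphi\in\mathbb Q[u],\quad\Phi<0 .
\]
Subdivide into panels for $\Phi$. By \eqref{eq:panel}, $\|e^\Phi\|_4\le1$ on each of them, so $e^\Phi$ can be replaced by a Taylor polynomial.
\end{proof}

\begin{lemma}\label{le:jac}
For $0\le k\le s+1$, the function $y_k$ is tame.
\end{lemma}

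\begin{proof}
The function $\psi=\sigma^{1/2}y_k$ satisfies $\psi''+Q\psi=0$, where \cite[(4.24.1)]{Sze}
\[
Q=\frac{1-\alpha^2}{4t^2}+\frac{1-\beta^2}{4(1-t)^2}+\frac{k(k+\alpha+\beta+1)+(\alpha+1)(\beta+1)/2}{t(1-t)} .
\]
Fix panels for $Q$ that also avoid $0$ and $1$. On them $\|\sigma^{-1/2}\|_4\le2^{L^{O(1)}}$, so it suffices to approximate $\psi$. In the variable $v$ the equation reads
\[
\psi''\pm\Omega^2q\,\psi=0,\qquad q(0)=1,\quad\|q-1\|_4\le1/10,\quad0<\Omega\le2^{L^{O(1)}}.
\]
By Lemma~\ref{le:point} and \eqref{eq:Dp}, the values $\psi(0),\psi'(0)$ at the centre are at most $2^{L^{O(1)}}$ and can be found to any polynomial precision. There are three cases.

(i) $\Omega\le20L'^2$. By Gronwall's inequality, the two solutions with unit initial data are bounded by $e^{O(1+\Omega^2)}$ for $|v|\le4$. We use their Taylor polynomials, computed from the equation.

(ii) $\Omega>20L'^2$, with the minus sign. The maximum principle on $[-2,2]$ gives $|\psi(v)|\le(M+1)\cosh(\Omega v/2)/\cosh\Omega$. On $[-1,1]$ this is at most $2(M+1)e^{-\Omega/2}$, and we replace $\psi$ by $0$.

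(iii) $\Omega>20L'^2$, with the plus sign. We use the Liouville--Green expansion \cite[Ch.~10]{Olv}. Put $\varphi=\Omega\int_0^vq^{1/2}$, $B_0=1$ and
\[
B_{j+1}=\frac{\ii}{2\Omega}\int_0^vq^{-1/4}\big(q^{-1/4}B_j\big)'',\qquad
\chi=e^{\ii\varphi}q^{-1/4}\sum_{j=0}^{L'}B_j .
\]
On substitution the sum telescopes, leaving $\chi''+\Omega^2q\chi=e^{\ii\varphi}(q^{-1/4}B_{L'})''$. Cauchy's estimate gives
\[
\|B_{j+1}\|_{4-(j+1)/L'}\le\frac{5L'^2}{\Omega}\,\|B_j\|_{4-j/L'},
\]
so $\|B_j\|_3\le4^{-j}$ for $j\le L'$. The residual is therefore $O(4^{-L'})$ on $[-1,1]$. Moreover $\chi(0)=1$ and $|\chi'(0)-\ii\Omega|\le1$. So we can solve for a complex $z$, with $|z|\le2(|\psi(0)|+|\psi'(0)|)$, such that $f=\psi-\operatorname{Re}(z\chi)$ has $f(0)=f'(0)=0$.

On $[-1,1]$ we have $|q'/q|\le1$. Hence $\mathcal E=f'^2+\Omega^2qf^2$ satisfies $|\mathcal E'|\le\mathcal E+O(4^{-L'}|z|)\sqrt{\mathcal E}$, which gives $f=O(4^{-L'}|z|)$. Finally, replace $\varphi$ and the amplitude of $\chi$ by Taylor polynomials. Their coefficients are found in polynomial time, because $(2\Omega/\ii)^jB_j$ arises from $j$ applications of one rational linear map to truncated power series. The result is a sum of two waves.
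\end{proof}

\begin{proposition}\label{pr:comp}
Let $\ell,J\le\Lambda^{O(1)}$. Suppose that either
\begin{itemize}
\item[(a)] $R=R_{x,\lambda}$ with $\lambda\in\{-\ell,-1,1\}$, or
\item[(b)] $R$ is a product of a fixed number of factors $R_{x_i,\lambda_i}$, where the $x_i$ are distinct rational inputs and $\lambda_i=2\pi\ii j_i/J$ with integers $0<|j_i|<J/2$.
\end{itemize}
Then $\Delta[R]$, $\Pf\A[R]$ and a logarithm of $Z[R]$ are moderate and computable.
\end{proposition}

\begin{proof}
In case (a) the zeros and poles lie on four rays from $x$, at angles $\pm\omega$ to the vertical and at distances $e^{j/\ell}$. In case (b) they lie on the vertical lines through the $x_i$, at heights $\pm\exp(j/\ell\pm|\omega|)$, with $1/(2J\ell)\le|\omega|\le1/(4\ell)$. In both cases $d\le\Lambda^{O(1)}$. The points are moderate, and so are the reciprocals of their mutual distances and of their imaginary parts. This settles $\Delta[R]$.

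\emph{The denominator $\gamma$.} For even $s$, induction on \eqref{eq:Dp} gives $p_{s-1}=Df$, where $f+p_{s-2}/\kappa_{s-1}$ has degree less than $s-2$. By \eqref{eq:D}, $\gamma=2/\kappa_{s-1}\ge1/N$. For odd $s$, \eqref{eq:Dp} and $\langle Dp_k,\ee\rangle=0$ give
\[
\gamma=\langle p_0,\ee\rangle\prod_{k=1,3,\dots,s-2}\frac{\kappa_k}{\kappa_{k+1}} .
\]
By \eqref{eq:ck}, $\kappa_k/\kappa_{k+1}\ge k^2/(k+1)^2$, so the product is at least $s^{-2}$. Also $\langle p_0,\ee\rangle\ge\int y_0\ge1/N$, since $\int y_0^2=1$ and $0\le y_0\le N$. For both parities, $\gamma\ge N^{-3}$.

\emph{The elements of $\A[R]$.} Let $z$ be computable, with $z$ and $1/\operatorname{Im}z$ moderate. By Lemmas~\ref{le:tame} and~\ref{le:jac}, $S_k(z)=\int y_sy_k(t-z)^{-1}dt$ is moderate and computable for $k=s-1,s$. By \eqref{eq:Slow}, so is $p_{s-1}(z)/p_s(z)=S_{s-1}(z)/S_s(z)$. The three-term recurrence then gives $p_{s-2}(z)/p_s(z)$ and $p_{s+1}(z)/p_s(z)$.

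It follows that $W^{1/2}f_z$ and $W^{1/2}K_z$ are tame. So is $W^{1/2}DK_z$, by \eqref{eq:Dp} and the rule $D(up_k)=uDp_k+\sigma u'p_k$. Now suppose that $W^{1/2}f$ and $W^{1/2}g$ are tame. Since $w=W^{1/2}\sigma^{-1/2}$, Lemma~\ref{le:tame} shows that $(f,g)$, $\langle f,\ee\rangle$ and
\[
\langle f,g\rangle=\int_0^1g(t)w(t)\Big(2\int_0^tfw-\int_0^1fw\Big)dt
\]
are moderate and computable. Each element of \eqref{eq:A} is formed from a bounded number of these quantities and of the ratios above, with divisions only by $\gamma$ and $a_i-b_j$. So the elements are moderate and computable. The Pfaffian is a polynomial of degree $d$ in them, with at most $(2d)^d$ terms. Its value and its gradient are therefore moderate, and it suffices to round the elements to polynomially many digits.

\emph{The factor $Z[R]$.} We have $\log Z[R]=s\log c+\sum_i\int_{b_i}^{a_i}p_s'/p_s\,dz$. By \eqref{eq:Dp}, the integrand is computed from the ratios above. Since $|\omega|\le1/(4\pi)$, a zero of \eqref{eq:R} and its corresponding pole both lie within $\eta_j/10$ of $x\pm\ii\eta_j$. On the concentric disc of radius $\eta_j/2$, the function $p_s'/p_s$ is analytic and bounded by $2s/\eta_j$. By Hermite's remainder formula, interpolation at $L'$ equally spaced points of the segment gives the integral with error $O(s2^{-L'})$. The interpolation amplifies errors in the data by at most $2^{O(L')}$, so polynomial precision suffices.
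\end{proof}

\section{Joint distribution of ordered roots}

The method does not depend on $x$ being near an edge of the spectrum.

\begin{theorem}\label{th:joint}
Fix $r\ge1$. Given $\p,\m,\n$, indices $k_1,\dots,k_r$ and rationals $x_1,\dots,x_r\in(0,1)$, the probability
\[
\Pr\{\Theta_{k_1}\le x_1,\dots,\Theta_{k_r}\le x_r\}
\]
can be computed within $\varepsilon$ in $\Lambda^{O(1)}$ bit operations. Here $\Lambda$ is the bit length of the input plus $\lceil\log_2(1/\varepsilon)\rceil$, and the implied constants depend only on $r$.
\end{theorem}

\begin{proof}
The event is $\{\nu(x_i)<k_i\text{ for all }i\}$, and we may assume that the $x_i$ are distinct. We first confine each count to a short window.

Take $\ell=\lceil2\log(14rN^2/\varepsilon)\rceil$, and let $\mu_i=\log Z[R_{x_i,1}]\in\mathbb R$. This number is computable by Proposition~\ref{pr:comp}. Since $R_{x,-1}=1/R_{x,1}$, Lemma~\ref{le:pf} and Proposition~\ref{pr:comp} give
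\[
\E\prod_kR_{x_i,\pm1}(\Theta_k)\le e^{\pm\mu_i+T_0}
\]
with a known $T_0\le\Lambda^{O(1)}$. The product is positive. If no root is within $e^{-\ell}$ of $x_i$, it is at least $e^{\pm\nu(x_i)-1}$, by \eqref{eq:rat}. Markov's inequality and Lemma~\ref{le:near} yield
\[
\Pr\{|\nu(x_i)-\mu_i|\ge T\}\le2e^{T_0+1-T}+\frac{\varepsilon}{5r}.
\]
So we can find an odd $J\le\Lambda^{O(1)}$ and, for each $i$, a window of $J$ consecutive integers, such that all counts lie in their windows with probability at least $1-\varepsilon/2$.

Extend the indicator of our event periodically from the product of the windows. This changes its expectation by at most $\varepsilon/2$. The periodic function has $J^r$ discrete Fourier coefficients, each computable and of modulus at most one. It remains to compute
\[
\E\exp\Big(\sum_i\lambda_i\nu(x_i)\Big),\qquad\lambda_i=2\pi\ii j_i/J,\quad|j_i|<J/2,
\]
within $\varepsilon/(4J^r)$. Take $R=\prod_{i:\lambda_i\ne0}R_{x_i,\lambda_i}$, with a new value of $\ell$. As $|R|=1$ on the real line, Lemmas~\ref{le:rat} and~\ref{le:near} show that $\E\prod_kR(\Theta_k)$ differs from this expectation by at most
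\[
3\pi rse^{-\ell}+5rN^2e^{-\ell/2}.
\]
Thus $\ell=O(\Lambda)$ is enough. Since $|Z[R]|=1$, Lemma~\ref{le:pf} and Proposition~\ref{pr:comp}(b) complete the computation.
\end{proof}

In particular, the probability that all roots lie in an interval \cite{Chi17}, and the marginal law of every root \cite{FK}, can be evaluated in polylogarithmic time.

\section{Remarks on complex and single Wishart matrices}

For complex Gaussian $\mathbf X,\mathbf Y$, the density of the roots is proportional to $\prod_iW(\theta_i)\prod_{i<j}(\theta_i-\theta_j)^2$. Lemma~\ref{le:pf} is then replaced by
\[
\E\prod_kR(\Theta_k)=Z[R]\,\frac{\det\big[f_{b_j}(a_i)/p_s(a_i)\big]}{\det\big[(a_i-b_j)^{-1}\big]},
\]
a form of the ratio formula of \cite{FS,BDS}. To see this, note that the left side is $\det[(Rt^j,t^k)]/\det[(t^j,t^k)]$, with $0\le j,k<s$. Then compute the determinant of the $s+d$ functionals $(\cdot,t^k)$ and $\mathcal L_i$ in the two bases of Step~3, with $f_{b_j}$ in place of $g_{b_j}$ and without $\ee$. In Lemma~\ref{le:near} the degree of $T$ becomes at most $2N$, which doubles the constant. The rest of the argument is unchanged, so the time bounds of both theorems hold in the complex case.

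They also hold for the eigenvalues $u_i$ of a single real Wishart matrix $\mathbf B=\mathbf{YY}^T$ with identity covariance. Indeed, by \eqref{eq:dens} the law of $(2n\Theta_i)$ is that of $(u_i)$ reweighted by $\prod_ie^{u_i/2}(1-u_i/(2n))_+^n$. For $n\ge1$ this weight lies in $[0,1]$ and is at least $1-\sum_iu_i^2/(4n)$. The total variation distance between the two laws is therefore at most
\[
\frac{\E\operatorname{tr}\mathbf B^2}{4n}=\frac{\p\n(\p+\n+1)}{4n}.
\]
This is below $\varepsilon$ for an integer $n$ with $O(\Lambda)$ digits.

\end{document}
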